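# On the sublinear convergence of Broyden's method and the divergence of the Broyden matrices at singular roots

Claude

*Autonomous unpublished manuscript*

**Abstract** At a simple singular root, Broyden's method is known to converge linearly, with convergent matrices, from suitable initial data. We show that at more degenerate roots each of these properties can fail on open sets of initial data that lie arbitrarily close to the root and its Jacobian. First, we consider any $C^4$ system of $n\ge3$ equations with a cusp root at which the second derivative in the null direction does not vanish. On an open set of data the error after $k$ steps has exact order $1/k$, and the norms of the updates are not summable. This class contains problems on which Newton's method converges linearly from almost every starting point. Second, for every $n\ge 3$ we construct polynomial systems with an isolated root of corank three for which, on an open set of data, the iterates converge to the root while the matrices stay bounded and diverge. The open sets are specially constructed; we do not claim that they contain data with an exact initial Jacobian.

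**Keywords** Broyden's method · singular problems · sublinear convergence · divergence of Broyden matrices · quasi-Newton methods

**Mathematics Subject Classification (2010)** 49M15 · 65H10 · 90C53

## 1 Introduction

This work concerns the iterates and the matrices of Broyden's method [3] near a root $\bar u$ of $F:\mathbb R^n\to\mathbb R^n$ at which $F'(\bar u)$ is singular. We consider the method in its original form.

> **Algorithm BM: Broyden's method**
>
> **Input:** $(u^0,B_0)\in\mathbb R^n\times\mathbb R^{n\times n}$
>
> **for** $k=0,1,2,\dots$, as long as $F(u^k)\ne0$ and $B_k$ is invertible, **do**
>
> $\qquad s^k:=-B_k^{-1}F(u^k)$ and $u^{k+1}:=u^k+s^k$
>
> $\qquad B_{k+1}:=B_k+F(u^{k+1})(s^k)^T/\|s^k\|^2$

Whether $(B_k)$ converges when $(u^k)$ does is an old question, cf. the surveys [1, 12]. Mannel [14] derives several sufficient conditions and tests them in high precision. In his experiments, regular and singular, the norms $\varepsilon_k:=\|B_{k+1}-B_k\|$ decay at least r-linearly. Moreover, the span $\mathcal S$ of the cluster points of $(s^k/\|s^k\|)$ is found to be a line.

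The singular theory behind these observations covers *simple* singular roots. There $\ker F'(\bar u)=\langle\phi\rangle$, and $F''(\bar u)(\phi,\phi)$ lies outside the range of $F'(\bar u)$. For $u^0$ near $\bar u$ in a cone around the null direction and $B_0$ close to $F'(u^0)$, Decker and Kelley [6] prove q-linear convergence with factor $(\sqrt5-1)/2$. Mannel [14, 15] shows that $(B_k)$ then converges, and the experiments in [15] suggest similar behavior at singularities of higher order. This is plausible, since Newton's method converges linearly at regular singularities of any order [11], as does the scalar secant method at multiple roots [7].

We prove that an entirely different behavior occurs beyond simple singular roots. For every $n\ge3$ we establish the following.

- At *every* cusp root of a $C^4$ map with $F''(\bar u)(\phi,\phi)\neq0$, there is an open set of initial data for which $\|u^k-\bar u\|$ has exact order $1/k$ and $\sum_k\varepsilon_k=\infty$ (Theorem 1).
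- There are polynomial maps with an isolated root of corank three such that, on an open set of initial data, $(u^k)$ converges, $(B_k)$ diverges and $\dim\mathcal S\ge2$ (Theorem 2).

Since the sets are open, neither phenomenon can be removed by discarding a null set of data. In both theorems the entire sequence $((u^k,B_k))$ can be confined to any prescribed neighborhood of $(\bar u,F'(\bar u))$. At a regular root, such closeness implies q-superlinear convergence [4].

Cusps are the first singularities after the simple ones, and $F''(\bar u)(\phi,\phi)\ne0$ is the generic case among them. An example is
$$F(u)=(u_1^3,\;u_2-u_1^2,\;u_3,\dots,u_n)^T .$$
Here Newton's method maps every $u$ with $u_1\neq0$ to $(\frac23u_1,\frac13u_1^2,0,\dots,0)^T$. It reaches accuracy $\mathrm{tol}$ in $O(\log(1/\mathrm{tol}))$ steps, whereas the runs of Theorem 1 require a number of order $1/\mathrm{tol}$.

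Both proofs view a Broyden step as a scalar secant step followed by a transversal correction. In Theorem 1 the method repeats a pattern of seven steps. The first is almost the Newton step for the reduced scalar equation, the second takes it back, and five much shorter steps restore the initial situation. In Theorem 2 the iterates follow a four-cycle on a line that rotates forever while it approaches the root.

Let us indicate the earlier work closest to these arguments. The five short steps reflect the finite termination of Broyden's method on linear systems, due to Gay [9] and explained through nested subspaces by O'Leary [17]. Long steps that are immediately reversed, and attracting four-cycles, are known for the scalar secant method from Bedford and Frigge [2] and Garijo and Jarque [8]. Section 4 combines such a cycle with a standard averaging argument. Sublinear convergence at singular roots is known for the chord method [5], and complicated Newton dynamics at irregular singularities are studied in [13]. Positive results on matrix convergence include [16], which assumes uniformly linearly independent steps, and [10] for DFP and BFGS. We know of no earlier result on sublinear convergence or on divergent matrices of Broyden's method for open sets of data.

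Our open sets differ from the domains used in [6, 15]. We therefore do not decide what happens at a cusp for $B_0=F'(u^0)$. We also make no claim for $n=2$ or for regular roots.

Section 2 contains notation and two lemmas. Section 3 treats cusp roots, Section 4 constructs divergent matrices, and Section 5 summarizes the results.

## 2 Preliminaries

### 2.1 Notation

We use the Euclidean and the spectral norm. We write $a\asymp b$ if $a/b$ lies between two positive constants. Divided differences are denoted by $h[\cdot,\cdot]$ and $h[\cdot,\cdot,\cdot]$.

Given real nodes with $x_k\ne x_{k-1}$ and a sequence $(a_k)$ of numbers or vectors, we set
$$\mu_k:=\frac{x_{k+1}-x_k}{x_k-x_{k-1}},\qquad (Ta)_{k+1}:=a_k+\mu_k(a_k-a_{k-1}),\qquad \omega_{k+1}:=(x_{k+1}-x_k)(x_{k+1}-x_{k-1}).$$
Thus $T$ extrapolates linearly from $x_{k-1}$ and $x_k$ to $x_{k+1}$. If $a_k=h(x_k)$, then
$$a_{k+1}-(Ta)_{k+1}=h[x_{k-1},x_k,x_{k+1}]\,\omega_{k+1}.\tag{1}$$

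### 2.2 Auxiliary results

Algorithm BM is invariant under replacing $F$ by $u\mapsto\Lambda F(\bar u+Qu)$ and $B_k$ by $\Lambda B_kQ$, where $\Lambda$ is invertible and $Q$ is orthogonal. In such coordinates we split $u^k=(x_k,z_k)$ and $F=(f,Y)$ according to $\mathbb R\times\mathbb R^{n-1}$. We put $Y_k:=Y(u^k)$ and denote the last $n-1$ columns of $B_k$ by
$$C_k=\begin{pmatrix}c_k^T\\ D_k\end{pmatrix}.$$

**Lemma 1** *Let $k\ge1$, let $x_k\ne x_{k-1}$ and let $D_k$ be invertible. Set $\Phi_k:=f-c_k^TD_k^{-1}Y$. If $\Phi_k(u^k)\ne\Phi_k(u^{k-1})$, then $B_k$ is invertible and $u^{k+1}$ is given by*
$$\mu_k=\frac{\Phi_k(u^k)}{\Phi_k(u^{k-1})-\Phi_k(u^k)},\qquad z_{k+1}=(Tz)_{k+1}-D_k^{-1}(TY)_{k+1}.$$

*Proof* Every $s\in\mathbb R^n$ is uniquely of the form $\mu s^{k-1}+(0,d)$. The secant equation gives $B_ks=\mu(F(u^k)-F(u^{k-1}))+C_kd$. Multiplication by $(1,-c_k^TD_k^{-1})$ eliminates $d$. Hence $B_ks$ determines $\mu$, and its last $n-1$ components then determine $d$. For $B_ks=-F(u^k)$ we obtain the stated formulas. □

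**Lemma 2** *Let $(t_j)$ be a finite or infinite positive sequence with $ct_j^2\le t_j-t_{j+1}\le Ct_j^2$, where $c>0$ and $Ct_0\le\frac12$. Then $\sum_{i<j}t_i^2\le t_0/c$ for all $j$. If the sequence is infinite, then $t_j\asymp1/j$.*

*Proof* The first claim follows by summation and the second from $c\le 1/t_{j+1}-1/t_j\le2C$. □

## 3 Sublinear convergence at cusp roots

### 3.1 The assumption and the result

**Assumption 1** *Let $F$ be of class $C^4$ near a root $\bar u$. Let $\ker F'(\bar u)=\langle\phi\rangle$ and $\ker F'(\bar u)^T=\langle\psi\rangle$ with unit vectors $\phi,\psi$. Suppose that*

- *$\psi^TF''(\bar u)(\phi,\phi)=0$, but $F''(\bar u)(\phi,\phi)\ne0$;*
- *$\psi^T\big(F'''(\bar u)(\phi,\phi,\phi)+3F''(\bar u)(\phi,v)\big)\ne0$, where $v$ solves $F'(\bar u)v=-F''(\bar u)(\phi,\phi)$.*

**Theorem 1** *Let $n\ge3$, let Assumption 1 hold and let $\mathcal U$ be a neighborhood of $(\bar u,F'(\bar u))$. Then there is a nonempty open set of pairs $(u^0,B_0)$ for which Algorithm BM generates an infinite sequence $((u^k,B_k))\subset\mathcal U$ with the following properties.*

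1) *There holds $\|u^k-\bar u\|\asymp1/k$.*
2) *There holds $\varepsilon_k=O(1/k)$ and $\varepsilon_{7k}\asymp1/k$. In particular, $\sum_k\varepsilon_k=\infty$.*
3) *The sequence $(B_k)$ converges and $\mathcal S=\langle\phi\rangle$.*

By invariance we may assume that $\bar u=0$, that $\phi$ is the first unit vector and that $F'(0)=\operatorname{diag}(0,I)$. The equation $Y(x,z)=0$ then defines a $C^4$ curve $z=\Gamma(x)$. Put $f_0(x):=f(x,\Gamma(x))$. After scaling the first equation, Assumption 1 says that
$$\Gamma(x)=-gx^2+O(|x|^3)\quad\text{with } g\ne0,\qquad f_0(x)=-x^3+O(x^4).$$
In terms of the offset $w:=z-\Gamma(x)$ from this curve, Taylor expansion yields
$$Y(u)=w+O(\|u\|\|w\|),\qquad f(u)=f_0(x)+\beta(x)^Tw+O(\|w\|^2),\tag{2}$$
where $\beta$ is continuously differentiable and $\beta(0)=0$.

### 3.2 A model for the short steps

For a parameter $q>0$ let
$$(a_2,b_2):=(1,-1),\qquad (a_3,b_3):=(2+q,-1-q),\qquad d_2:=-2-q.$$
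With $\bar\chi_k:=1+a_k-qb_k$ we define, for $3\le k\le6$,
$$m_k:=\frac{\bar\chi_k}{\bar\chi_{k-1}-\bar\chi_k},\quad d_k:=m_kd_{k-1},\quad a_{k+1}:=0,\quad b_{k+1}:=a_k+m_k(a_k-a_{k-1}).\tag{3}$$
Finally, let $\Omega_k:=d_{k-1}(d_{k-1}+d_{k-2})$ for $4\le k\le7$ and
$$\Theta(q):=\Big(\Omega_7-q\big(\Omega_6+m_6(\Omega_6-\Omega_5)\big)\Big)-\Big(\Omega_6-q\big(\Omega_5+m_5(\Omega_5-\Omega_4)\big)\Big).$$

**Lemma 3**

1) *For every $q>0$ the recursion (3) is well defined. All $\bar\chi_k$ and $d_k$ are nonzero, $\bar\chi_7=1$, and $-1+d_2+\dots+d_6<0$.*
2) *There is $q>1$ with $\Theta(q)=0$.*

*Proof* **Proof of 1):** The polynomials
$$\pi_1:=1+q+q^2,\quad\pi_2:=\pi_1+q^3,\quad\pi_3:=3+2q+q^2,\quad\pi_4:=1+2q+3q^2,\quad\pi_5:=\pi_4+4q^3$$
are positive and satisfy
$$\pi_3-(2+q)=\pi_1,\quad \pi_1\pi_3-\pi_4=(2+q)\pi_2,\quad \pi_1\pi_5-\pi_2\pi_4=q^3\pi_3,\quad \pi_5-\pi_2=q\pi_4 .$$
With these identities, (3) produces the following values.

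| $k$ | $b_k$ | $\bar\chi_k$ | $m_k$ | $d_k$ |
|---|---|---|---|---|
| 2 | $-1$ | $2+q$ | | $-2-q$ |
| 3 | $-1-q$ | $\pi_3$ | $-\pi_3/\pi_1$ | $(2+q)\pi_3/\pi_1$ |
| 4 | $-(1+2q)/\pi_1$ | $\pi_4/\pi_1$ | $\pi_4/((2+q)\pi_2)$ | $\pi_3\pi_4/(\pi_1\pi_2)$ |
| 5 | $-\pi_4/\pi_2$ | $\pi_5/\pi_2$ | $-\pi_1\pi_5/(q^3\pi_3)$ | $-\pi_4\pi_5/(q^3\pi_2)$ |
| 6 | $0$ | $1$ | $\pi_2/(q\pi_4)$ | $-\pi_5/q^4$ |
| 7 | $0$ | $1$ | | |

For $k=3,4,5,6$ the sums $-1+d_2+\dots+d_k$ equal
$$\frac{3+3q}{\pi_1},\qquad\frac{6+8q+6q^2}{\pi_2},\qquad-\frac{1+3q+6q^2}{q^3},\qquad-\frac{1+3q+6q^2+10q^3}{q^4}.$$

**Proof of 2):** For $q=1$ we have $(d_2,\dots,d_6)=(-3,6,3,-15,-10)$ and $(\Omega_4,\dots,\Omega_7)=(18,27,180,250)$. Hence $\Theta(1)=-32-198<0$.

For $q\to\infty$ we have $d_3/q\to1$ and $d_2+d_3\to1$, while $d_4,d_5,d_6=O(1/q)$. Thus $\Omega_4/q\to1$, and $\Omega_5,\Omega_6,\Omega_7$ remain bounded. Since $m_5\to-4$ and $m_6\to\frac13$, it follows that $\Theta(q)/q^2\to4$. By continuity, $\Theta$ has a zero in $(1,\infty)$. □

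From now on $q$ denotes such a zero.

### 3.3 Admissible pairs

As $n\ge3$, we can fix a nonzero $\tilde g\in\mathbb R^{n-1}$ orthogonal to $g$. We set
$$Z_*:=\frac{\tilde gg^T}{\|g\|^2},\qquad l_*:=\frac g{\|g\|^2}-q\frac{\tilde g}{\|\tilde g\|^2}.$$
Then $Z_*g=\tilde g$, $Z_*\tilde g=0$, $Z_*^2=0$, $l_*^Tg=1$ and $l_*^T\tilde g=-q$. For $(Z,l)$ near $(Z_*,l_*)$ with $l^Tg=1$ let
$$\hat g:=(0,g),\qquad\hat l:=(1,l),\qquad M:=\operatorname{diag}(1,Z)\,(I-\hat g\hat l^T).$$
The first row of $M$ is $(1,0,\dots,0)$, and $M\hat g=0$.

At $(Z_*,l_*)$ the matrix $M$ maps $(t,w)$ to $\big(t,(q\tilde g^Tw/\|\tilde g\|^2-t)\tilde g\big)$. It has rank two, with eigenvectors $(1,\tilde g/(q-1))$ and $(0,\tilde g)$ for the eigenvalues $1$ and $q$. For nearby $(Z,l)$ it therefore has the simple eigenvalue $1$ and a simple eigenvalue $\tilde q$ close to $q$. Let $P_1,P_2$ be the associated spectral projections, and set
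$$P_0:=I-P_1-P_2,\qquad N:=MP_0 .$$
Then, with a scalar $\alpha$,
$$P_1\hat g=P_2\hat g=N\hat g=0,\qquad NM=N^2,\qquad \hat l^TP_1(t,w)=\alpha t.\tag{4}$$
The quantities $\tilde q,\alpha,N$ depend smoothly on $(Z,l)$. At $(Z_*,l_*)$ they equal $q$, $1/(1-q)$ and $0$, respectively.

Let $\delta>0$ be small. Consider a pair $(u^0,B_0)$ with invertible $B_0$ and $D_0$, and let $u^1$ be the next iterate. We define the *parameters* $Z,\lambda,l$ of the pair by
$$Z:=I-D_0^{-1},\qquad \lambda l:=\beta(x_0)-D_0^{-T}c_0,\qquad l^Tg=1,$$
provided that this yields $\lambda\ne0$. We also abbreviate
$$K:=f_0/\lambda,\qquad\kappa:=K(x_0),\qquad\eta:=x_0/\delta,\qquad L:=x_1-x_0,\qquad U_k:=(K(x_k),w_k).$$

**Definition 1** The pair $(u^0,B_0)$ is *admissible* if

- (A1) $\|Z-Z_*\|<\delta$, $\ \|l-l_*\|<\delta$, $\ |\lambda/\delta-1|<\frac12$ and $0<x_0<\delta^3$;
- (A2) $|L/x_0+\frac13|<\frac1{12}$, $\ \|w_0\|<\sqrt\delta\,|\kappa|$ and $\|w_1-gL^2\|<\sqrt\delta\,x_0^2$;
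- (A3) $\|NU_0\|<\eta|\kappa|$ and $\|NU_1\|<|\kappa|$.

Admissibility is an open condition. In the next lemma the constants in $O(\cdot)$ and $\asymp$ may depend on $F$ and $\tilde g$, but not on $\delta$ or on the admissible pair. We will constantly use that
$$x_0=\delta\eta,\qquad\eta<\delta^2,\qquad-\kappa\asymp\eta x_0^2,\qquad c_0=O(\delta).$$

### 3.4 Seven steps of Broyden's method

**Lemma 4** *Let $\delta$ be sufficiently small and let $(u^0,B_0)$ be admissible. Then $u^1,\dots,u^8$ exist and the following statements hold.*

1) *We have $x_0-x_7\asymp\eta x_0$.*
2) *The pair $(u^7,B_7)$ satisfies (A2) and (A3). Its values of $Z$, $l$ and $\lambda/\delta$ differ from those of $(u^0,B_0)$ by $O(\eta^2)$.*
3) *For $0\le k\le6$ we have $\|u^k\|\asymp x_0$ and $C_{k+1}-C_k=O(x_0^2)$. The first column of $B_k$, the number $\varepsilon_k$ and the quotient $\|z_{k+1}-z_k\|/|x_{k+1}-x_k|$ are $O(x_0)$. Moreover, $\varepsilon_0\asymp x_0$.*

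*Proof* **Step 1: The recursion.** Let $1\le k\le7$. Suppose that $u^0,\dots,u^k$ exist and satisfy
$$x_j-x_0=O(\eta x_0),\quad w_j=O(|\kappa|)\quad(2\le j\le k),\qquad|x_j-x_{j-1}|\asymp\eta x_0\quad(3\le j\le k).\tag{5}$$
This is vacuous for $k=1$ and will be verified inductively in Step 2.

By (2), (5) and (A2) we have $f(u^j)=O(x_0^3)$ for $j\le k$. Likewise, $\|Y_1\|\asymp x_0^2$, and $Y_j=O(|\kappa|)$ for $j\ne1$. Among the steps already taken, those with index $0$ or $1$ have length $\asymp x_0$, and the others have length $\asymp\eta x_0$. All of them satisfy $\|z_{j+1}-z_j\|=O(x_0)|x_{j+1}-x_j|$. From
$$C_{j+1}-C_j=F(u^{j+1})(z_{j+1}-z_j)^T/\|s^j\|^2$$
we thus obtain
$$D_k-D_0=O(x_0^2),\qquad c_k-c_0=O(\delta x_0^2).\tag{6}$$

Put $\chi_j:=\hat l^TU_j=K(x_j)+l^Tw_j$. By (2) and (6),
$$\frac{\Phi_k(u^j)}\lambda-\chi_j=O\Big(\frac{|x_j-x_0|+\|w_j\|}{\delta}+x_0\Big)\|w_j\|,\qquad D_k^{-1}Y_j-(I-Z)w_j=O(x_0\|w_j\|).$$
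Let $r_1:=|\kappa|$, and let $r_j:=\delta\eta|\kappa|$ for $j\neq1$. It follows for $j\le k$ that
$$\Phi_k(u^j)/\lambda=\chi_j+O(r_j),\qquad D_k^{-1}Y_j=(I-Z)w_j+O(r_j).\tag{7}$$

Suppose that Lemma 1 applies and yields $x_{k+1}=O(x_0)$. Using (1) for $\Gamma$, we find
$$(T\chi)_{k+1}=O(R_{k+1}),\qquad w_{k+1}=Z(Tw)_{k+1}+g\,\omega_{k+1}+O(R_{k+1}),\tag{8}$$
where
$$R_{k+1}:=|1+\mu_k|r_k+|\mu_k|r_{k-1}+x_0|\omega_{k+1}|.$$
Since $K''=O(\eta)$ on the relevant interval, (1) also shows that the extrapolation error for $K$ is $O(\eta|\omega_{k+1}|)$. Together with both parts of (8) this gives
$$U_{k+1}=M(TU)_{k+1}+\hat g\,\omega_{k+1}+\rho_{k+1},\qquad\rho_{k+1}=O(R_{k+1}+\eta|\omega_{k+1}|).\tag{9}$$

**Step 2: The iterates to leading order.** Let
$$\theta:=\kappa/L^2,\qquad\xi_j:=(x_j-x_0)L/\kappa,\qquad W_j:=w_j/\kappa.$$
Then $|\theta|\asymp\eta$, $\kappa/L\asymp\eta x_0$, $\xi_0=0$ and $\xi_1=1/\theta$. We write $\approx$ for equality up to $O(\sqrt\delta)$. By (A1) and (A2),
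$$W_0\approx0,\qquad\theta W_1\approx g,\qquad\chi_0/\kappa\approx1,\qquad\theta\chi_1/\kappa\approx1 .$$
We show by induction that
$$\xi_2\approx-1,\qquad\xi_{k+1}-\xi_k\approx d_k\ \ (2\le k\le6),\qquad W_k\approx a_kg+b_k\tilde g\ \ (2\le k\le7).\tag{10}$$
At each stage these relations imply (5). They also imply $K(x_k)/\kappa=1+O(\eta)$, and hence $\chi_k/\kappa\approx\bar\chi_k$.

For $k=1$ and $k=2$ the interpolation nodes are $x_1$ and $x_j$, with $j=0$ and $j=2$, respectively. For any sequence $(y_i)$ we have
$$(Ty)_{k+1}=y_j+\frac{\xi_{k+1}-\xi_j}{1-\theta\xi_j}\,\theta(y_1-y_j),\qquad\frac{\omega_{k+1}}\kappa=-(\xi_{k+1}-\xi_j)(1-\theta\xi_{k+1}).$$
By (7), Lemma 1 applies and yields $\xi_{k+1}-\xi_j\approx-\chi_j/\kappa$. In particular, the node $x_1$ has weight $O(\eta)$ in these two extrapolations. Consequently,
$$R_2,R_3,\rho_2,\rho_3=O(\eta|\kappa|).\tag{11}$$
Now (8) gives $W_{k+1}\approx Z_*W_j+(\chi_j/\kappa)(g-\tilde g)$. This proves (10) for $\xi_2,\xi_3,W_2$ and $W_3$.

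For $3\le k\le6$ we have $\bar\chi_{k-1}\ne\bar\chi_k$. Hence Lemma 1 applies, and $\mu_k\approx m_k$. It follows that $\xi_{k+1}-\xi_k\approx d_k$ and
$$\omega_{k+1}=\theta\kappa\big(\Omega_{k+1}+O(\sqrt\delta)\big),\qquad R_{k+1},\rho_{k+1}=O(\delta\eta|\kappa|).\tag{12}$$
Thus (8) becomes $W_{k+1}=Z_*(TW)_{k+1}+O(\delta)$, and comparison with (3) completes the proof of (10).

The last relation also shows that $W_4$ and $W_5$ lie within $O(\delta)$ of the range of $Z_*$. As $Z_*^2=0$, we obtain the sharper bound
$$w_6,w_7=O(\delta|\kappa|).\tag{13}$$
Claim 1) follows from (10) and Lemma 3. Claim 3) follows from the estimates of Step 1 and $B_ks^k=-F(u^k)$.

**Step 3: The next long step.** Since $\bar\chi_6=\bar\chi_7$, we have to compute $\chi_7-\chi_6$ to higher accuracy. In this step, $\doteq$ means equality up to $O(\delta\eta|\kappa|)$.

Let $y_k:=NU_k$. By (4) and (9),
$$y_{k+1}=N\big((Ty)_{k+1}+\rho_{k+1}\big),\qquad N=O(\delta).\tag{14}$$
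We use (A3), (11), (12) and the weight $O(\eta)$ of the node $x_1$ to infer successively that $y_k\doteq0$ for $2\le k\le7$.

Let $h_k:=\hat l^TP_2U_k$. For $4\le k\le7$, (9) yields $P_0U_k=(Ty)_k+\hat g\omega_k+P_0\rho_k\doteq\hat g\omega_k$. Therefore
$$\chi_k\doteq\alpha K(x_k)+h_k+\omega_k,\qquad h_k\doteq\tilde q\,(Th)_k\qquad(4\le k\le7).$$
For $k=6,7$ we may apply $T$ to the first relation. Since $(T\chi)_k\doteq0$, this gives $(Th)_k\doteq-\alpha K(x_k)-(T\omega)_k$, and so
$$\chi_k\doteq\alpha(1-\tilde q)K(x_k)+\omega_k-\tilde q\,(T\omega)_k\qquad(k=6,7).$$
We subtract these two relations. Because $\alpha(1-\tilde q)=1+O(\delta)$, we obtain from (12) that
$$\chi_7-\chi_6=(1+O(\delta))\big(K(x_7)-K(x_6)\big)+\theta\kappa\big(\Theta(q)+O(\sqrt\delta)\big).$$
Here $\Theta(q)=0$. Moreover, $K(x_7)-K(x_6)=(3\kappa/x_0)(x_7-x_6)(1+O(\eta))$, which has modulus $\asymp|\theta\kappa|$. In view of (7),
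$$\frac{\Phi_7(u^7)-\Phi_7(u^6)}{x_7-x_6}=\frac{3\lambda\kappa}{x_0}\big(1+O(\sqrt\delta)\big),\qquad\Phi_7(u^7)=\lambda\kappa\big(1+O(\sqrt\delta)\big).$$
By Lemma 1, $B_7$ is invertible and
$$L^+:=x_8-x_7=-\frac{x_0}3\big(1+O(\sqrt\delta)\big).\tag{15}$$
None of $F(u^0),\dots,F(u^7)$ vanishes, since $\Phi_k(u^k)\ne0$ throughout.

**Step 4: The new pair.** We have $\mu_7=O(1/\eta)$ and $\omega_8=(L^+)^2(1+O(\eta))$. Hence $R_8=O(\delta|\kappa|)$ and $\rho_8=O(|\kappa|)$. From (8), (13) and (14) we get
$$w_8=g(L^+)^2+O(\delta x_0^2),\qquad y_8=O(\delta|\kappa|).\tag{16}$$

We mark the quantities that belong to $(u^7,B_7)$ by a superscript $+$. By (6) and claim 1),
$$Z^+-Z=O(x_0^2),\qquad \lambda^+l^+-\lambda l=O(\eta x_0+\delta x_0^2)=O(\delta\eta^2).$$
Thus $Z$, $l$, $\lambda/\delta$ and $N$ change by $O(\eta^2)$. The numbers $x_0$, $\eta$ and $\kappa$ change by factors $1+O(\eta)$. Now (13), (15) and (16) imply (A2) for the new pair if $\delta$ is small. Finally,
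$$N^+(K^+(x_7),w_7)=y_7+O(\eta^2|\kappa|)=O(\delta\eta|\kappa|),$$
$$N^+(K^+(x_8),w_8)=y_8+O(\eta^2x_0^2)=O(\delta|\kappa|),$$
which implies (A3) for small $\delta$. □

### 3.5 Proof of Theorem 1

We first exhibit an admissible pair. Choose $x_0\in(0,\delta^3)$ and set
$$w_0:=0,\quad x_1:=\tfrac23x_0,\quad w_1:=gL^2,\quad D_0:=(I-Z_*)^{-1},\quad c_0:=D_0^T(\beta(x_0)-\delta l_*).$$
Define the first column of $B_0$ by $B_0(u^1-u^0)=-F(u^0)$. The Schur complement of $D_0$ in $B_0$ is $-f_0(x_0)/L\ne0$, so $B_0$ is invertible. The parameters are $(Z,l,\lambda)=(Z_*,l_*,\delta)$. Hence $N=0$, and the pair is admissible.

Consequently, the admissible pairs with
$$\|Z-Z_*\|<\delta/2,\qquad\|l-l_*\|<\delta/2,\qquad|\lambda/\delta-1|<\tfrac14$$
form a nonempty open set. Start in this set and put $\eta_j:=x_{7j}/\delta$. As long as $(u^{7j},B_{7j})$ is admissible, Lemma 4 gives $\eta_j-\eta_{j+1}\asymp\eta_j^2$. By Lemma 2, the accumulated change of $Z$, $l$ and $\lambda/\delta$ is $O(\eta_0)=O(\delta^2)$. Thus (A1) persists for small $\delta$, and all pairs $(u^{7j},B_{7j})$ are admissible by induction.

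For fixed initial data, Lemma 2 now yields $x_{7j}\asymp1/j$. Part 3) of Lemma 4 implies assertions 1) and 2), as well as $\mathcal S=\langle\phi\rangle$. It also shows that $(C_k)$ converges and that the first column of $B_k$ tends to zero. This proves 3).

Finally, $\|u^k\|=O(\delta^3)$ and $\|B_k-F'(0)\|\le\|\tilde g\|/\|g\|+O(\delta)$ for all $k$. The run therefore stays in $\mathcal U$ if we choose first $\tilde g$ and then $\delta$ small enough. □

*Remark 1* Theorem 1 shows that convergence of $(B_k)$ and $\dim\mathcal S=1$ do not imply $\sum_k\varepsilon_k<\infty$, even after the exclusion of a null set of data. It also shows that (15) need not produce lasting progress: every seventh step reduces the error by about one third, but the following step returns almost to the previous point.

## 4 Divergence of the Broyden matrices

### 4.1 The result

For $n\ge3$ we write $u=(u_{\rm I},u_{\rm II})\in\mathbb R^3\times\mathbb R^{n-3}$ and consider maps of the form
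$$F_*(u)=\Big(u_3^{14}\,H\big(\|u_{\rm I}\|^2/u_3^2\big),\ u_{\rm II}\Big),\tag{17}$$
where $H=(H_1,H_2,H_3)$ consists of polynomials of degree at most seven. The first three components of $F_*$ are homogeneous polynomials of degree 14.

**Theorem 2** *There is $H$ such that for every $n\ge3$ and every neighborhood $\mathcal U$ of $(0,F_*'(0))$ there exists $\nu>0$ with the following property. Let $F$ be continuous and let $\|F(u)-F_*(u)\|\le\nu\|u\|^{14}$ hold near $0$. Then there is a nonempty open set of pairs $(u^0,B_0)$ for which Algorithm BM generates an infinite sequence $((u^k,B_k))\subset\mathcal U$ such that*

1) *$\|u^k\|\asymp k^{-1/13}$ and $\varepsilon_k\asymp1/k$;*
2) *$(B_k)$ is bounded and has uncountably many cluster points;*
3) *$\dim\mathcal S\ge2$.*

*Remark 2* Among the homogeneous polynomial maps $\mathbb R^3\to\mathbb R^3$ of degree 14, those with nonzero resultant and with a Jacobian determinant that is not identically zero are dense. Theorem 2 therefore covers polynomial maps for which $0$ is the only root. By Euler's identity, Newton's method for these maps sends almost every $u$ to $(\frac{13}{14}u_{\rm I},0)$ and converges linearly.

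### 4.2 A four-cycle of the secant method

Let
$$(p_0,p_1,p_2,p_3):=(4,\ 5-\sqrt5,\ 2,\ 1+\sqrt5),$$
with indices taken modulo four. These numbers are positive and distinct. We need the following explicit instance of the attracting cycles studied in [2, 8].

**Lemma 5** *Let $h$ be smooth with*
$$h(p_0)=h(p_2)=1,\quad h(p_1)=h(p_3)=\tfrac{3-\sqrt5}2,\quad h'(p_0)=-h'(p_2)=\tfrac12,\quad h'(p_3)=-h'(p_1)=\tfrac1{\sqrt5}.$$
*Then the secant method for $h$ maps $(p_{j-1},p_j)$ to $(p_j,p_{j+1})$. The derivative of the fourth iterate of this map vanishes at $(p_0,p_1)$.*

*Proof* Let $\varphi:=(1+\sqrt5)/2$ and $\Delta_j:=h[p_{j-1},p_j]$. Then $\Delta_1=\frac12$ and $\Delta_2=-\varphi/2$. The corresponding secants vanish at $p_2$ and $p_3$, with $\mu_1=1/\varphi$ and $\mu_2=-\varphi$. The remaining two steps are their mirror images under $x\mapsto6-x$.

The linearized iteration reads
$$\dot x_{j+1}=(1+\mu_j)\Big(1-\frac{h'(p_j)}{\Delta_j}\Big)\dot x_j-\mu_j\Big(1-\frac{h'(p_{j-1})}{\Delta_j}\Big)\dot x_{j-1}.$$
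It gives $\dot x_2=\varphi(1+2/\sqrt5)\dot x_1$ and $\dot x_3=-\varphi^{-3}\dot x_2+(\varphi-2/\sqrt5)\dot x_1=0$. By symmetry, $\dot x_4=\dot x_5=0$. □

### 4.3 The choice of $H$

We describe a line in $\mathbb R^3$ as $\{Q(x,o):x\in\mathbb R\}$, with a frame $Q\in SO(3)$ and an offset $o\in\mathbb R^2$. The relevant configurations are parametrized by $\rho>0$ and a small vector $v\in\mathbb R^3$ through
$$\text{last row of }Q=(v_1,v_2,v_0),\qquad v_0:=\sqrt{1-v_1^2-v_2^2},\qquad o=\rho\,(1+2v_2+v_3,\,1).\tag{18}$$
At $u_{\rm I}=Q(\rho x,o)$, the first three components of $F_*$ equal $\rho^{14}G(x,v)$, where
$$G:=\zeta^{14}H(\xi),\qquad\zeta:=v_1x+v_2(1+2v_2+v_3)+v_0,\qquad\xi:=\frac{x^2+(1+2v_2+v_3)^2+1}{\zeta^2}.$$
In particular, $G(x,0)=H(x^2+2)$. By Hermite interpolation we can freely prescribe $H$ and $H'$ at the four points $p_j^2+2$.

We choose $H_1$ such that $G_1(\cdot,0)$ satisfies Lemma 5. Let $\Sigma(\cdot,v)$ be the fourth iterate of the secant map of $G_1(\cdot,v)$. The implicit function theorem provides a smooth family of four-cycles $(p_j(v))$ with $p_j(0)=p_j$. We put $X(v):=(p_0(v),p_1(v))$.

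Let $G_\perp:=(G_2,G_3)$. The following sums run over one period, with all quantities evaluated on the cycle $(p_j(v))$:
$$\Pi(v):=-\sum_j\frac{(TG_\perp)_{j+1}}{p_{j+1}-p_j}=-\sum_j\frac{G_\perp(p_j,v)}{p_j-p_{j-1}},\qquad
\Xi(v):=\sum_j\frac{p_j(TG_\perp)_{j+1}}{p_{j+1}-p_j}=\sum_j\frac{p_{j-1}G_\perp(p_j,v)}{p_j-p_{j-1}}.\tag{19}$$
The second expressions follow by inserting the definition of $T$ and shifting indices. It will turn out that $\Pi$ and $\Xi$ describe the rotation and the displacement of the line during one period. The resulting motion of $v$ is governed by
$$V(v):=\Big(v_2\Pi_1+v_0\Pi_2,\ \ -v_1\Pi_1,\ \ \Xi_1-(1+2v_2+v_3)\Xi_2+2v_1\Pi_1\Big).$$

**Lemma 6** *The polynomials $H_2$ and $H_3$ can be chosen such that $\Pi(0)=(1,0)$, $\Xi(0)=(-1,-1)$ and $V(0)=0$, and such that all eigenvalues of $J:=V'(0)$ have negative real part.*

*Proof* The two weight vectors in (19), with entries $1/(p_j-p_{j-1})$ and $p_{j-1}/(p_j-p_{j-1})$, are linearly independent. We can thus fix the values of $H_2$ and $H_3$ so that $\Pi(0)$ and $\Xi(0)$ are as claimed. Then $V(0)=0$. It remains to choose the derivatives.

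Let $\xi_j(v):=\xi(p_j(v),v)$, and let a dot denote differentiation at $v=0$ in a direction $\dot v$. We have
$$\dot\xi_j=2p_j\big(\dot p_j-e(p_j)\big),\qquad e(x):=(x^2+2)\dot v_1+x\dot v_2-\dot v_3/x .$$
The cycle satisfies
$$G_1(p_j,v)(p_{j+1}-p_{j-1})=G_1(p_{j-1},v)(p_{j+1}-p_j).$$
By Lemma 5, the linearization of these equations determines $(\dot p_j)$ uniquely. Hence all $\dot\xi_j$ vanish if and only if $\dot p_j=e(p_j)$ solves the linearized equations. Logarithmic differentiation turns this condition into
$$14\dot v_1(p_j-p_{j-1})=e[p_j,p_{j+1}]-e[p_{j-1},p_{j+1}],$$
that is, into
$$14\dot v_1=e[p_{j-1},p_j,p_{j+1}]=\dot v_1-\frac{\dot v_3}{p_{j-1}p_jp_{j+1}}\qquad\text{for all }j.$$
The four triple products are distinct, so this is equivalent to $\dot v_1=\dot v_3=0$. We draw two conclusions.

First, in the direction $\dot v=(0,1,0)$ we have $\dot\xi_j=0$, $\dot p_j=p_j$ and $\dot\zeta=1$. Therefore $\partial_2\Pi_2(0)=13\,\Pi_2(0)=0$.

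Second, the vectors $(\partial_1\xi_j(0))_j$ and $(\partial_3\xi_j(0))_j$ are linearly independent in $\mathbb R^4$. Up to terms that are already fixed, $\partial_i\Pi_2(0)$ equals
$$-\sum_j\frac{H_3'(p_j^2+2)\,\partial_i\xi_j(0)}{p_j-p_{j-1}}.$$
We can thus choose the derivatives of $H_3$ so that $\partial_1\Pi_2(0)=-1$ and $\partial_3\Pi_2(0)=0$. Since no weight of $\Xi$ vanishes, the derivatives of $H_2$ can then give $\partial_3\Xi_1(0)$ any value. We use this freedom to obtain
$$J=\begin{pmatrix}-1&1&0\\-1&0&0\\ *&*&-1\end{pmatrix}.$$
The eigenvalues are $-1$ and $(-1\pm i\sqrt3)/2$. □

We fix this $H$. By Lyapunov's theorem there are a norm $|\cdot|_J$ and $c>0$ such that
$$|v+\tau Jv|_J\le(1-c\tau)|v|_J\tag{20}$$
for all $v$ and all sufficiently small $\tau>0$.

### 4.4 Proof of Theorem 2

Fix a small $d>0$. Let $C_*\in\mathbb R^{n\times(n-1)}$ have first row zero and lower block $\operatorname{diag}(d,d,I_{n-3})$. Let $\delta>0$ be small and put $\nu:=\delta^3$. The constants in $O(\cdot)$ may depend on $H$, $n$ and $d$, but not on $\delta$.

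To each $k\ge1$ we will attach a frame $Q_k\in SO(3)$ whose first column $t_k$ is parallel to $s_{\rm I}^{k-1}$. In this frame,
$$Q_k^Tu_{\rm I}^{k-1}=(x_{k-1},o),\qquad Q_k^Tu_{\rm I}^k=(x_k,o)$$
with a common offset $o$. We define $\rho$ and $v$ by (18), and set $X:=(x_{k-1},x_k)/\rho$ and $\tau:=\rho^{13}/d$. The matrix $C_k$ now consists of the last $n-1$ columns of $B_k\operatorname{diag}(Q_k,I)$. We will maintain, for $k=1,5,9,\dots$, the inequalities
$$\|X-X(v)\|<\delta^2,\quad|v|_J<\delta,\quad\|C_k-C_*\|<\delta^3,\quad0<\tau<\delta^4,\quad\|u_{\rm II}^{k-1}\|,\|u_{\rm II}^k\|<\rho^{14}.\tag{21}$$

**Step 1: A single iteration.** Suppose that (21) holds up to constant factors, with $X(v)$ replaced by any consecutive pair of the cycle. We apply Lemma 1 in the coordinates $(x,o,u_{\rm II})$. At $u^{k-1}$ and $u^k$ we have
$$\Phi_k=\rho^{14}\big(G_1+O(\delta^3)\big),\qquad D_k^{-1}Y=(\rho\tau G_\perp,\ u_{\rm II})+O(\delta^3\rho^{14}).$$
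Hence $B_k$ is invertible and $F(u^k)\ne0$. Up to $O(\delta^3)$, the number $x_{k+1}/\rho$ is the secant iterate for $G_1(\cdot,v)$. Moreover, $u_{\rm II}^{k+1}=O(\delta^3\rho^{14})$. Finally, $Q_k^Ts_{\rm I}^k$ is parallel to $(1,\gamma)$, where
$$\gamma=-\tau\left(\frac{(TG_\perp)_{k+1}}{(x_{k+1}-x_k)/\rho}+O(\delta^3)\right)\in\mathbb R^2.\tag{22}$$

We obtain $Q_{k+1}$ from $Q_k$ by the smallest rotation that aligns the first column with this direction. Denoting the new offset by $o^+$, we have
$$Q_{k+1}=Q_k\big(I+A(\gamma)+O(\tau^2)\big),\qquad o^+=o-x_k\gamma+O(\rho\tau^2),\qquad A(\gamma):=\begin{pmatrix}0&-\gamma^T\\ \gamma&0\end{pmatrix}.\tag{23}$$
The change of frame alters $v$, $\log\rho$ and the scaled nodes by $O(\tau)$.

Next we estimate $C_{k+1}$. The secant equation $B_ks^{k-1}=O(\rho^{14})$ and the bound $s_{\rm II}^{k-1}=O(\rho^{14})$ give
$$B_k(t_k,0)=O(\tau).\tag{24}$$
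By (23), replacing $Q_k$ with $Q_{k+1}$ therefore changes $C_k$ by only $O(\tau^2)$. The update $B_{k+1}-B_k$ annihilates the second and third vectors of the new frame. On the $u_{\rm II}$-directions its norm is $O(\rho^{28}/\rho^2)=O(\tau^2)$. Altogether,
$$C_{k+1}=C_k+O(\tau^2).\tag{25}$$

**Step 2: Four iterations.** Let (21) hold. We apply Step 1 four times, and the superscript $+$ now refers to the index $k+4$. The scaled nodes stay within $O(\delta^2)$ of the cycle $(p_j(v))$. From (19), (22) and (23) we obtain
$$X^+=\Sigma(X,v)+O(\delta^3),$$
$$Q^+=Q_k\big(I+\tau A(\Pi(v))+O(\tau\delta^2)\big),\qquad o^+=o+\rho\tau\big(\Xi(v)+O(\delta^2)\big).\tag{26}$$
We read off the last row of $Q^+$ and use $v_3=o_1/o_2-1-2v_2$ and $\rho=o_2$. This gives
$$v^+=v+\tau\big(V(v)+O(\delta^2)\big)=v+\tau Jv+O(\tau\delta^2),\qquad\tau^+=\tau-13\tau^2(1+O(\delta)).\tag{27}$$

By (20), $|v^+|_J\le(1-c\tau)\delta+O(\tau\delta^2)<\delta$ for small $\delta$. By Lemma 5, the derivative of $\Sigma$ with respect to $X$ is $O(\delta)$ in the region (21). Hence $\|X^+-X(v^+)\|=O(\delta^3)<\delta^2$. The conditions on $\tau$ and $u_{\rm II}$ are preserved by (27) and Step 1.

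By (25), (27) and Lemma 2, the accumulated change of $C_k$ over any number of periods is $O(\delta^4)$. Consequently, (21) holds for all $k\equiv1\pmod4$ if it holds for $k=1$ with $\|C_1-C_*\|<\delta^3/2$.

**Step 3: Initial data.** Choose $\rho>0$ so small that $\tau<\delta^4$ and that the bound on $F-F_*$ is valid for $\|u\|\le10\rho$. Set
$$u^0:=\rho(p_0,1,1,0,\dots,0),\qquad u^1:=\rho(p_1,1,1,0,\dots,0).$$
Let the last $n-1$ columns of $B_0$ be $C_*$, and determine its first column from $B_0(u^1-u^0)=-F(u^0)$. The first component of $F(u^0)$ is nonzero, so $B_0$ is invertible. With $Q_1:=I$ we have $v=0$, $X=X(0)$ and $C_1=C_*$.

For nearby pairs $(u^0,B_0)$ we choose $Q_1$ near $I$. The strict inequalities required in Step 2 then remain valid. This provides the open set. Along each run, $\|u^k\|$ is bounded by ten times the initial value of $\rho$, and $\|B_k-F_*'(0)\|\le d+O(\delta^3)$. The run therefore stays in $\mathcal U$ if $d$, $\delta$ and $\rho$ are chosen small in this order.

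**Step 4: Asymptotics.** By (27) and Lemma 2, the value of $\tau$ at index $k$ satisfies $\tau_k\asymp1/k$. Since $\|u^k\|\asymp\|s^k\|\asymp\rho$ and $\|F(u^{k+1})\|\asymp\rho^{14}$, assertion 1) follows.

Let $\mathbf e_3$ be the third unit vector of $\mathbb R^3$. The third column of $Q_k$ is $\mathbf e_3+O(\delta)$, so its second column is $\mathbf e_3\times t_k+O(\delta)$. As $\Pi(0)=(1,0)$, (26) yields
$$t_{k+4}-t_k=\tau_k\big(\mathbf e_3\times t_k+O(\delta)\big)\qquad(k\equiv1\bmod4).$$
Thus the angle of $t_k$ around the $\mathbf e_3$-axis increases by $\tau_k(1+O(\delta))$ per period. These increments tend to zero and have an infinite sum. Since also $\mathbf e_3^Tt_k=O(\delta)$, the sequence $(t_k)$ has a cluster point at every angle. Because $s^k/\|s^k\|=\pm(t_{k+1},0)+o(1)$, this proves 3).

The sequence $(B_k)$ is bounded. Let $t$ be a cluster point of $(t_k)$, and pass to a subsequence along which $t_k\to t$ and $B_k\to B$. By (24) we have $B(t,0)=0$. Since $C_k=C_*+O(\delta^3)$, the rank of $B$ is $n-1$. Hence $\ker B=\langle(t,0)\rangle$. Uncountably many different kernels arise in this way, which proves 2). □

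## 5 Summary

We have shown that, in every dimension $n\ge3$, two properties of Broyden's method known from simple singular roots can fail on open sets of initial data at more degenerate roots. At every cusp that satisfies Assumption 1, the error can have exact order $1/k$ while the updates are not summable. For certain polynomial systems with an isolated root of corank three, the iterates converge while the matrices diverge, and this persists under small perturbations of the same order. It remains open whether sublinear convergence is the typical behavior at a cusp, in particular for $B_0=F'(u^0)$.
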